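# The Exact Performance Guarantee of Learning-SEPT for Any Number of Job Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs from m ≥ 2 independent classes are to be sequenced without preemption on one machine so as to minimize the expected total weighted completion time. Jobs of a class share a weight and an unknown processing time distribution. The policy learning-SEPT (ℓ-SEPT) always starts a job with the largest ratio of weight to posterior expected processing time. For unit weights, exponential processing times and gamma priors, Marbán, Rutten, and Vredeveld showed that its performance guarantee is 2 when m = 2. For general m they announced an upper bound of m and a lower bound of 1 + √(m−1), and conjectured that the latter is the true guarantee.

We prove this conjecture. Our upper bound holds for arbitrary class weights and whenever the processing times within each class are positive, integrable and exchangeable. In the same model we determine the exact guarantee for every vector of expected class workloads. We also show that on every instance the expected cost of ℓ-SEPT is at most twice the geometric mean of the expected costs of non-adaptive SEPT and an optimal policy. This factor two is best possible.

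## 1 Introduction

When expected processing times are known and jobs are independent, a single machine is scheduled optimally by sorting the jobs by weight over expected processing time [10,11]. For unit weights this is the Shortest Expected Processing Time (SEPT) rule. If groups of jobs share an unknown parameter, then each completed job carries information about the rest of its group. The simplest way to use this information is to update the expectations and apply the rule again. The resulting policy, ℓ-SEPT, never starts a job for the sake of what it might reveal. In this paper, we determine exactly how much this can cost.

**Problem definition.** There are $m\ge2$ classes $J_1,\dots,J_m$. Class $J_i$ contains $n_i\ge1$ jobs, each of weight $w_i>0$. Their processing times $X_{i1},\dots,X_{in_i}$ are positive and exchangeable, with finite mean $\mu_i$, and different classes are independent. This covers every Bayesian model with independent priors and finite means in which the positive processing times of a class are i.i.d. given its parameter. We call $P_i=n_i\mu_i$ the *workload* of $J_i$, and write $P(S)=\sum_{i\in S}P_i$.

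All jobs are available at time zero and preemption is forbidden. A policy knows the joint distribution and may randomize, but it learns a processing time only by processing the job. We write $\mathbf E[\Pi]$ for the expected total weighted completion time of policy $\Pi$, and $\mathbf E[\Pi^*]$ for the optimum over all policies. The *performance guarantee* of $\Pi$ on a family of instances is the supremum of $\mathbf E[\Pi]/\mathbf E[\Pi^*]$ over that family.

In a *gamma instance*, the processing times of $J_i$ are i.i.d. exponential given their rate $\Theta_i$, and $\Theta_i$ has a gamma prior with shape $\alpha_i>1$ and rate $\omega_i>0$.

**Related work.** Bayesian scheduling goes back to Gittins and Glazebrook [2]. Hamada and Glazebrook [4] derive optimal policies for gamma instances with class weights by dynamic programming. Burnetas and Katehakis [1] treat two classes, one of which has a known parameter. Glazebrook and Owen [3] relate the value of adaptivity to the peakedness of the priors. Merlis et al. [8] study exponential job classes without a prior. They give exploring algorithms with sublinear excess cost and evaluate ℓ-SEPT by simulation.

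The closest work is that of Marbán, Rutten, and Vredeveld [7], who introduced ℓ-SEPT. For gamma instances with two classes and unit weights, they show that SEPT and ℓ-SEPT both have guarantee 2. For $m$ classes they state, without proof, that SEPT has guarantee $m$ and that the guarantee of ℓ-SEPT lies between $1+\sqrt{m-1}$ and $m$. They conjecture that the lower value is correct. We know of no later improvement of the upper bound $m$.

Our analysis borrows three devices. Splitting the objective into pairwise delays is standard, see [9]. Integrating over thresholds on the ratio of weight to processing time appears in the analysis of Smith's rule on parallel machines [5,6]. The running minimum of an index is the prevailing charge in Weber's proof of the Gittins index theorem [12]; we apply it to the myopic index.

**Our results.** For a positive vector $\boldsymbol P=(P_1,\dots,P_m)$, let

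$$
\gamma(\boldsymbol P)=\max_{S,T}\ \frac{2P(S)P(T)}{P(S)^2+\sum_{j\in T}P_j^2},\tag{1}
$$

where $S$ and $T$ range over disjoint nonempty subsets of $\{1,\dots,m\}$. Our main result, Theorem 2 in Section 3, is that ℓ-SEPT is within a factor

$$
1+\gamma(\boldsymbol P)\le 1+\sqrt{m-1}
$$

of optimal on every instance. This proves the conjecture of [7], without the assumptions of unit weights, exponential processing times and gamma priors. In the same section, we show that if SEPT has ratio $\rho$ on an instance, then ℓ-SEPT has ratio at most $\min\{\rho,2\sqrt\rho\}$ on that instance.

Section 4 shows that $1+\gamma(\boldsymbol P)$ is tight for every $\boldsymbol P$, that $1+\sqrt{m-1}$ is tight for every $m$, and that the constant in $2\sqrt\rho$ is best possible. All three hold already for gamma instances with unit weights. Section 5 considers gamma instances with arbitrarily many classes whose shapes are all at least some $\alpha\in(1,2]$. There the guarantee of ℓ-SEPT is of order $(\alpha-1)^{-1/2}$, whereas that of SEPT is of order $(\alpha-1)^{-1}$.

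## 2 Preliminaries and Scheduling Policies

We first express the cost of a policy through posterior means. We then bound the delay between two classes, from below for every policy and from above for ℓ-SEPT.

### 2.1 Bayesian Methodology

Idle time reveals nothing, so we consider only policies that do not idle. Given any history, the unprocessed jobs of a class remain exchangeable. We may therefore assume that each class is processed in the order of its indices. Denote the $k$th job of $J_i$ by $ik$, and its posterior mean by

$$
M_{ik}=\mathbf E[X_{ik}\mid X_{i1},\dots,X_{i,k-1}].
$$

Then $M_{i1}=\mu_i$, $\mathbf E[M_{ik}]=\mu_i$, and $0<M_{ik}<\infty$ almost surely. For $l\ge k$, the tower property and exchangeability give

$$
\mathbf E[M_{il}\mid X_{i1},\dots,X_{i,k-1}]=\mathbf E[X_{il}\mid X_{i1},\dots,X_{i,k-1}]=M_{ik}.\tag{2}
$$

In a gamma instance, the posterior of $\Theta_i$ after $k-1$ observations is gamma with shape $\alpha_i+k-1$ and rate $\omega_i+\sum_{h<k}X_{ih}$. Moreover (see [7, Section 2.1]),

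$$
M_{ik}=\frac{\omega_i+\sum_{h<k}X_{ih}}{\alpha_i+k-2},\qquad
\mathbf{Pr}[X_{i1}>x]=\Big(\frac{\omega_i}{\omega_i+x}\Big)^{\alpha_i}.\tag{3}
$$

For a fixed policy, $ik\prec jl$ denotes the event that job $ik$ is processed before job $jl$. The next lemma shows that (2) can be applied at the random moment at which a job starts.

**Lemma 1.** *Fix a policy and jobs $ik$ and $jl$ with $i\ne j$. On the event $ik\prec jl$, let $\widehat M_j$ be the posterior mean of the first unprocessed job of $J_j$ at the moment $ik$ starts. Then, for every nonnegative function $Z$ of $X_{i1},\dots,X_{i,k-1}$,*

$$
\mathbf E[X_{ik}\mathbf 1_{ik\prec jl}]=\mathbf E[M_{ik}\mathbf 1_{ik\prec jl}]
\quad\text{and}\quad
\mathbf E[ZM_{jl}\mathbf 1_{ik\prec jl}]=\mathbf E[Z\widehat M_j\mathbf 1_{ik\prec jl}].
$$

*Proof.* Consider the vectors $c=(c_1,\dots,c_m)$ of job counts with $c_i=k-1$ and $c_j<l$. Let $E_c$ be the event that $ik$ starts when exactly $c_h$ jobs of each class $J_h$ are complete. These events partition $ik\prec jl$.

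Let $\mathcal F_c$ be generated by the policy's random seed and the first $c_h$ processing times of each class $J_h$. The policy uses only observed processing times, so $E_c\in\mathcal F_c$. The variable $Z$ is also $\mathcal F_c$-measurable. By independence of the classes and (2),

$$
\mathbf E[X_{ik}\mid\mathcal F_c]=M_{ik},\qquad \mathbf E[M_{jl}\mid\mathcal F_c]=M_{j,c_j+1}.
$$

On $E_c$ we have $M_{j,c_j+1}=\widehat M_j$. Multiply the two identities by $\mathbf 1_{E_c}$ and $Z\mathbf 1_{E_c}$, respectively, take expectations, and sum over $c$. ∎

### 2.2 Bayesian Scheduling Policies

If $ik$ is the first unprocessed job of $J_i$, the *priority* of $J_i$ is $w_i/M_{ik}$. The initial priority is $\lambda_i=w_i/\mu_i$. The policy SEPT, denoted $\Pi^s$, processes whole classes in non-increasing order of $\lambda_i$. The policy ℓ-SEPT, denoted $\Pi^\ell$, always starts a job from an unfinished class of highest current priority. Ties may be broken by any non-anticipatory rule. For unit weights these are the policies of [7].

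Under any policy, the jobs of $J_i$ contribute $w_i\mu_in_i(n_i+1)/2$ to the expected weighted completion times of their own class. By Lemma 1, the expected weighted delay that two different classes $J_i$ and $J_j$ cause each other is

$$
D_{ij}(\Pi)=\sum_{k,l}\mathbf E\big[w_jM_{ik}\mathbf 1_{ik\prec jl}+w_iM_{jl}\mathbf 1_{jl\prec ik}\big].\tag{4}
$$

With $K=\sum_iw_iP_i>0$, we obtain

$$
2\,\mathbf E[\Pi]=K+\sum_i\lambda_iP_i^2+2\sum_{i<j}D_{ij}(\Pi).\tag{5}
$$

In particular, $D_{ij}(\Pi^s)=n_in_j\min\{w_j\mu_i,w_i\mu_j\}=P_iP_j\min\{\lambda_i,\lambda_j\}$.

### 2.3 Bounds on Scheduling Policies

The *level* of job $ik$ is the lowest priority its class has had up to the start of that job:

$$
L_{ik}=\min_{h\le k}\frac{w_i}{M_{ih}}\le\lambda_i.
$$

For $t\ge0$, define

$$
a_i(t)=P_i\mathbf 1_{\lambda_i>t},\qquad b_i(t)=\sum_k\mathbf E[M_{ik}\mathbf 1_{L_{ik}>t}].
$$

Thus $b_i(t)$ is the expected work done on $J_i$ before its priority first falls to $t$ or below. These functions do not depend on the policy, and $0\le b_i\le a_i$. Integrals without limits are taken over $t\in[0,\infty)$. The identity $\min\{x,y\}=\int\mathbf 1_{x>t}\mathbf 1_{y>t}$ and the independence of the classes give, for $i\ne j$,

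$$
\begin{aligned}
\sum_{k,l}\mathbf E\big[M_{ik}M_{jl}\min\{L_{ik},L_{jl}\}\big]&=\int b_ib_j,\\
\sum_{k,l}\mathbf E\big[M_{ik}M_{jl}\min\{L_{ik},\lambda_j\}\big]&=\int b_ia_j.
\end{aligned}\tag{6}
$$

Both integrals are at most $\int a_ia_j=D_{ij}(\Pi^s)$, and so they are finite.

**Lemma 2.** *For every policy $\Pi$ and all $i\ne j$, we have $D_{ij}(\Pi)\ge\int b_ib_j$.*

*Proof.* By definition, $w_j\ge L_{jl}M_{jl}$ and $w_i\ge L_{ik}M_{ik}$. Hence both $w_jM_{ik}$ and $w_iM_{jl}$ are at least $M_{ik}M_{jl}\min\{L_{ik},L_{jl}\}$. The claim follows from (4) and (6). ∎

The upper bound for ℓ-SEPT rests on a property that holds for every realization.

**Lemma 3.** *When ℓ-SEPT starts job $ik$, every other unfinished class $J_j$ has priority at most $\min\{L_{ik},\lambda_j\}$.*

*Proof.* Let $h\le k$ be the largest index with $w_i/M_{ih}=L_{ik}$. When $ih$ was started, $J_j$ had priority at most $L_{ik}$. At every later decision, up to and including the start of $ik$, the priority of $J_i$ is strictly greater than $L_{ik}$. So $J_j$ is not selected in this period, and its priority stays at most $L_{ik}$.

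If no job of $J_j$ has been processed, its priority equals $\lambda_j$ and we are done. Otherwise $j1$ was started while the first unprocessed job of $J_i$ was some $ih'$ with $h'\le k$. Then $\lambda_j\ge w_i/M_{ih'}\ge L_{ik}$, so the minimum in the statement equals $L_{ik}$. ∎

**Lemma 4.** *For all $i\ne j$,*

$$
D_{ij}(\Pi^\ell)\le\int\big(b_ia_j+a_ib_j-b_ib_j\big).
$$

*Proof.* Fix $k$ and $l$, and put

$$
Q_{kl}=\min\{L_{ik},\lambda_j\}+\min\{\lambda_i,L_{jl}\}-\min\{L_{ik},L_{jl}\}.
$$

Since $L_{ik}\le\lambda_i$ and $L_{jl}\le\lambda_j$, the third minimum is at most each of the first two. Therefore $Q_{kl}$ is at least each of the first two.

On the event $ik\prec jl$, Lemma 3 gives $w_j\le\min\{L_{ik},\lambda_j\}\widehat M_j$. Applying Lemma 1 with $Z=\min\{L_{ik},\lambda_j\}M_{ik}$, we get

$$
\begin{aligned}
\mathbf E[w_jM_{ik}\mathbf 1_{ik\prec jl}]
&\le\mathbf E\big[\min\{L_{ik},\lambda_j\}M_{ik}\widehat M_j\mathbf 1_{ik\prec jl}\big]\\
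&=\mathbf E\big[\min\{L_{ik},\lambda_j\}M_{ik}M_{jl}\mathbf 1_{ik\prec jl}\big]\\
&\le\mathbf E\big[Q_{kl}M_{ik}M_{jl}\mathbf 1_{ik\prec jl}\big].
\end{aligned}
$$

By symmetry, $\mathbf E[w_iM_{jl}\mathbf 1_{jl\prec ik}]\le\mathbf E[Q_{kl}M_{ik}M_{jl}\mathbf 1_{jl\prec ik}]$. The two indicators add up to one, so (4) yields

$$
D_{ij}(\Pi^\ell)\le\sum_{k,l}\mathbf E[Q_{kl}M_{ik}M_{jl}].
$$

By (6), the right-hand side is the integral in the statement. ∎

To collect these bounds, let $\sum_{i\ne j}$ run over ordered pairs and define the following functions of $t$:

$$
A=\sum_ia_i,\qquad f=\sum_ia_i^2+\sum_{i\ne j}b_ib_j,\qquad g=2\sum_{i\ne j}b_i(a_j-b_j).
$$

Since $\lambda_iP_i^2=\int a_i^2$, equation (5) and Lemmas 2 and 4 give

$$
2\,\mathbf E[\Pi^s]=K+\int A^2,\qquad
2\,\mathbf E[\Pi^*]\ge K+\int f,\qquad
2\,\mathbf E[\Pi^\ell]\le K+\int(f+g).\tag{7}
$$

## 3 Upper Bound on Performance Guarantees

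By (7), it suffices to compare $A$, $f$ and $g$ at each fixed $t$. We begin by relating ℓ-SEPT to SEPT. The first inequality below is stated in [7, Theorem 1] for gamma instances with two classes and unit weights.

**Theorem 1.** *On every instance,*

$$
\mathbf E[\Pi^\ell]\le\mathbf E[\Pi^s]\qquad\text{and}\qquad
\mathbf E[\Pi^\ell]\le2\sqrt{\mathbf E[\Pi^s]\,\mathbf E[\Pi^*]}.
$$

*Proof.* The first inequality follows from (7) and

$$
f+g=A^2-\sum_{i\ne j}(a_i-b_i)(a_j-b_j)\le A^2.
$$

For the second, let $B=\sum_ib_i$. From $0\le b_i\le a_i$ we get $B\le\sqrt f\le A$ and $g\le2B(A-B)\le2AB-B^2$. The function $x\mapsto2Ax-x^2$ is increasing on $[0,A]$, so $g\le2A\sqrt f-f$. By (7) and the Cauchy–Schwarz inequality,

$$
2\,\mathbf E[\Pi^\ell]\le2\Big(K+\int A\sqrt f\Big)
\le2\sqrt{\Big(K+\int A^2\Big)\Big(K+\int f\Big)}
\le4\sqrt{\mathbf E[\Pi^s]\,\mathbf E[\Pi^*]}.\qquad∎
$$

We now prove the main result.

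**Theorem 2.** *On every instance with $m\ge2$ classes and workloads $\boldsymbol P$,*

$$
\frac{\mathbf E[\Pi^\ell]}{\mathbf E[\Pi^*]}<1+\gamma(\boldsymbol P)\le1+\sqrt{m-1}.
$$

*Proof.* Write $\gamma=\gamma(\boldsymbol P)$ and fix $t$. Form disjoint random sets $S$ and $T$ as follows. Independently for each $i$, put $i$ in $S$ with probability $b_i/P_i$, in $T$ with probability $(a_i-b_i)/P_i$, and in neither set otherwise. Then

$$
\mathbf E[2P(S)P(T)]=2\sum_{i\ne j}b_i(a_j-b_j)=g.
$$

Because $P_ia_i=a_i^2$, we also have

$$
\mathbf E\Big[P(S)^2+\sum_{j\in T}P_j^2\Big]=\sum_{i\ne j}b_ib_j+\sum_iP_ib_i+\sum_iP_i(a_i-b_i)=f.
$$

Every outcome satisfies $2P(S)P(T)\le\gamma\big(P(S)^2+\sum_{j\in T}P_j^2\big)$. This is (1) if both sets are nonempty, and it is trivial otherwise. Taking expectations gives $g\le\gamma f$. As $\gamma K>0$, it follows from (7) that

$$
2\,\mathbf E[\Pi^\ell]\le K+(1+\gamma)\int f<(1+\gamma)\Big(K+\int f\Big)\le2(1+\gamma)\,\mathbf E[\Pi^*].
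$$

Finally, for disjoint nonempty $S$ and $T$, the Cauchy–Schwarz inequality and $2xy\le x^2+y^2$ give

$$
2P(S)P(T)\le2\sqrt{|T|}\,P(S)\Big(\sum_{j\in T}P_j^2\Big)^{1/2}\le\sqrt{|T|}\,\Big(P(S)^2+\sum_{j\in T}P_j^2\Big).
$$

Since $|T|\le m-1$, we conclude that $\gamma\le\sqrt{m-1}$. ∎

For $m=2$, the bound reads $(P_1+P_2)^2/(P_1^2+P_2^2)\le2$. Theorem 2 of [7] refines the factor 2 in terms of $n_1$ and $n_2$ instead, and neither refinement implies the other.

## 4 Tightness of the Performance Guarantees

We extend the two-class construction of [7, Section 4]. Classes with nearly known parameters look slightly more attractive than classes with very uncertain parameters, so ℓ-SEPT processes them first. The uncertain classes, however, almost always turn out to be short.

Fix a positive vector $\boldsymbol p=(p_1,\dots,p_m)$, disjoint nonempty sets $S$ and $T$, and $\beta\in(0,1]$. For each large $r$, with $rp_i\ge2$ for all $i$, define a gamma instance with unit weights by

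$$
(n_i,\alpha_i)=
\begin{cases}
(\lfloor rp_i\rfloor+1,\ \bar\alpha)&\text{if } i\in S,\\
(\lfloor rp_i\rfloor,\ 1+\beta)&\text{if } i\in T,\\
(1,\ 2)&\text{otherwise,}
\end{cases}
\qquad\quad\omega_i=(\alpha_i-1)\frac{rp_i}{n_i}.
$$

Then $\mu_i=rp_i/n_i$, and the workloads are exactly $r\boldsymbol p$. We have $\mu_i<1$ for $i\in S$ and $\mu_i\ge1$ for $i\notin S$. For $i\in S\cup T$, the mean $\mu_i$ tends to 1 as $r\to\infty$.

It remains to choose $\bar\alpha$. For fixed $r$ and $i\in S$, the expectation of $\sum_{h<k}X_{ih}$ does not depend on $\bar\alpha$. Hence (3) shows that $M_{ik}\to\mu_i$ in probability as $\bar\alpha\to\infty$. We take $\bar\alpha=\bar\alpha(r)\ge2$ so large that the event

$$
G=\{\mu_i-1/r\le M_{ik}<1\ \text{ for all } i\in S,\ k\le n_i\}
$$

has probability at least $1-1/r$. In the next two lemmas, $\boldsymbol p$, $S$, $T$ and $\beta$ are fixed.

**Lemma 5.** *On these instances,*

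$$
\liminf_{r\to\infty}\frac{2\,\mathbf E[\Pi^\ell]}{r^2}\ge p(S)^2+\sum_{j\in T}p_j^2+2p(S)p(T).
$$

*Proof.* On $G$, the classes in $S$ always have priority above 1, while all other classes start with priority at most 1. So ℓ-SEPT finishes the classes in $S$ before it starts any other class.

Let $i\in S$ and $j\ne i$. On $G$, the earlier of the jobs $ik$ and $jl$ belongs to a class in $S$. Its posterior mean is therefore at least $\min_{h\in S}\mu_h-1/r=1-o(1)$. By (4), $D_{ij}(\Pi^\ell)\ge(1-o(1))n_in_j$. In addition, $\lambda_iP_i^2=(1+o(1))r^2p_i^2$ for $i\in S\cup T$. Substituting into (5) and dropping the remaining nonnegative terms proves the lemma. ∎

**Lemma 6.** *On these instances,*

$$
\limsup_{r\to\infty}\frac{2\,\mathbf E[\Pi^*]}{r^2}\le p(S)^2+\sum_{j\in T}p_j^2+4\sqrt\beta\,p(S)p(T)+2\beta\,p(T)^2.
$$

*Proof.* Let $Y_j=M_{j2}$ for $j\in T$ and $Y_i=\mu_i$ for $i\in S$. Consider the following policy $\Pi$.

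1. Process one job of each class in $T$, in a fixed order. This reveals all $Y_j$.
2. Finish the classes in $S\cup T$ one after another, in non-decreasing order of $Y_i$.
3. Process the remaining jobs in a fixed order.

The third phase has at most $m$ jobs, each with expected completion time $O(r)$. The first phase has expected length $O(1)$ and delays $O(r)$ jobs. Given the outcome of the first phase, every remaining job of a class $i\in S\cup T$ has mean $Y_i$. Hence

$$
2\,\mathbf E[\Pi]\le\sum_{i\in S\cup T}n_i^2\mu_i+\sum_{\substack{i,j\in S\cup T\\ i\ne j}}n_in_j\,\mathbf E[\min\{Y_i,Y_j\}]+O(r).\tag{8}
$$

For $j\in T$, equation (3) gives

$$
\mathbf{Pr}[Y_j>y]\le\mathbf{Pr}[\omega_j+X_{j1}>y]\le\min\{1,\omega/y\},
$$

where $\omega=\max_{j\in T}\omega_j$ tends to $\beta$. Using $Y_i<1$ for $i\in S$ and the independence of the classes, we find

$$
\mathbf E[\min\{Y_i,Y_j\}]\le
\begin{cases}
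1&\text{if } i,j\in S,\\
\int_0^1\sqrt{\omega/y}\,dy=2\sqrt\omega&\text{if } i\in S,\ j\in T,\\
\int_0^\infty\min\{1,\omega/y\}^2\,dy=2\omega&\text{if } i,j\in T,\ i\ne j.
\end{cases}
$$

Insert these bounds in (8), divide by $r^2$, and let $r\to\infty$. ∎

These two lemmas show that the bounds of Section 3 cannot be improved. The lower bound in part (b) below is the one announced in [7].

**Theorem 3.** *The following statements hold in the general model, and also when only gamma instances with unit weights are allowed.*

*(a) For every positive vector $\boldsymbol p$ of length $m\ge2$, the guarantee of ℓ-SEPT on instances with workloads $\boldsymbol p$ is exactly $1+\gamma(\boldsymbol p)$.*

*(b) For every $m\ge2$, the guarantee of ℓ-SEPT on instances with $m$ classes is exactly $1+\sqrt{m-1}$.*

*(c) The factor 2 in Theorem 1 cannot be replaced by a smaller constant independent of $m$.*

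*Proof.* The upper bounds in (a) and (b) are Theorem 2.

For (a), let $S$ and $T$ attain the maximum in (1) for $\boldsymbol p$. By Lemmas 5 and 6, taking $\beta$ small and then $r$ large brings the ratio $\mathbf E[\Pi^\ell]/\mathbf E[\Pi^*]$ arbitrarily close to $1+\gamma(\boldsymbol p)$. Dividing every $\omega_i$ by $r$ only rescales time. It leaves the ratio unchanged and makes the workloads equal to $\boldsymbol p$.

For (b), take $\boldsymbol p=(\sqrt{m-1},1,\dots,1)$. The sets $S=\{1\}$ and $T=\{2,\dots,m\}$ show that $\gamma(\boldsymbol p)\ge\sqrt{m-1}$, and (a) applies.

For (c), take the same sets with $m=q+1$ and $\boldsymbol p=(x,1,\dots,1)$, where $x=q^{2/3}$. All $\lambda_i$ tend to 1, so $2\,\mathbf E[\Pi^s]/r^2\to(x+q)^2$ by (7). Let $r\to\infty$ and then $\beta\to0$ in Lemmas 5 and 6. Any valid constant must then be at least

$$
\frac{x^2+q+2xq}{(x+q)\sqrt{x^2+q}},
$$

which tends to 2 as $q\to\infty$. ∎

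## 5 Dependence on the Parameter Uncertainty

The worst cases above use shape parameters close to 1. If the shapes are bounded away from 1, Theorem 1 gives a guarantee that does not depend on the number of classes.

**Theorem 4.** *Let $1<\alpha\le2$. Consider the gamma instances with $\alpha_i\ge\alpha$ for all $i$, with any number of classes and any weights. On this family, the guarantees $\rho^s$ of SEPT and $\rho^\ell$ of ℓ-SEPT satisfy*

$$
\frac1{7(\alpha-1)}\le\rho^s\le\frac4{\alpha-1},\qquad
\frac2{7\sqrt{\alpha-1}}\le\rho^\ell\le\frac4{\sqrt{\alpha-1}}.
$$

*Proof.* Put $\beta=\alpha-1$. By (3), $1/M_{ik}$ is at most the posterior mean of $\Theta_i$ after $k-1$ observations. Therefore

$$
\mathbf E\Big[\frac{\mu_i}{M_{ik}}\Big]\le\mu_i\mathbf E[\Theta_i]=\frac{\alpha_i}{\alpha_i-1}\le\frac2\beta.
$$

For any policy $\Pi$, the random variable inside the expectation in (4) is at least

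$$
\min\{w_jM_{ik},w_iM_{jl}\}\ge\frac{\min\{w_j\mu_i,w_i\mu_j\}}{\mu_i/M_{ik}+\mu_j/M_{jl}}.
$$

Jensen's inequality now gives $D_{ij}(\Pi)\ge(\beta/4)D_{ij}(\Pi^s)$. By (5), $\rho^s\le4/\beta$, and Theorem 1 yields $\rho^\ell\le4/\sqrt\beta$.

For the lower bounds, use the instances of Section 4 with this $\beta$; all their shapes are at least $\alpha$. Let $S$ consist of one class with $p_1=\sqrt\beta$, and let $T$ consist of the other $q=m-1$ classes, each with $p_j=1/q$. The right-hand sides of Lemmas 5 and 6 become $\beta+2\sqrt\beta+1/q$ and $7\beta+1/q$, respectively. Also, $2\,\mathbf E[\Pi^s]/r^2\to(1+\sqrt\beta)^2$. Letting $q\to\infty$ gives

$$
\rho^\ell\ge\frac{\beta+2\sqrt\beta}{7\beta}\ge\frac{2}{7\sqrt\beta},\qquad
\rho^s\ge\frac{(1+\sqrt\beta)^2}{7\beta}\ge\frac1{7\beta}.\qquad∎
$$

## 6 Concluding Remarks

With two classes, updating the expectations does not improve the worst case of SEPT. From three classes on it does: the guarantee drops from $m$ to $1+\sqrt{m-1}$. By Theorem 3, exponential processing times with gamma priors are already as hard for ℓ-SEPT as arbitrary exchangeable classes, for every workload vector.

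Two questions remain open. The first is the exact guarantee for prescribed class sizes $n_1,\dots,n_m$, rather than prescribed workloads, when $m\ge3$. The second is to find the sharp constants in Theorem 4.
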